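# Convergent schedules for belief propagation - one cycle is the limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a message-passing algorithm converges can depend on the order of its updates. Meltzer, Globerson and Weiss showed that reordering alone makes tree-reweighted sum-product convergent on monotonic chains, and asked which other algorithms admit convergent schedules. The central case is ordinary loopy belief propagation (BP), for which scheduling and damping are the standard remedies.

We settle this case. Sum-product BP can be scheduled to converge for all positive potentials on a graph if and only if every component has at most one cycle. On every other graph there is a single model on which BP, started from uniform messages, stays away from all fixed points under every update order and every damping, even when these are chosen adaptively with full knowledge of the model. On a graph with three variables, the same happens for an open set of models and survives numerical errors. Finally, deciding whether a convergent schedule exists is PSPACE-hard for binary models of bounded degree.

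## 1 Introduction

Loopy belief propagation [20] is a basic tool for approximating marginals in graphical models. With positive potentials it always has a fixed point, but its messages may oscillate instead of approaching one [18].

The usual response is to keep the update rule and change how it is applied. Messages are damped [18], sent along spanning trees [21], or ordered by how much they would change [5, 10]. These methods often work well. For reweighted algorithms, a change of order can even give a guarantee. Kolmogorov [12] obtained one for tree-reweighted max-product, and Meltzer, Globerson and Weiss [15] obtained one for tree-reweighted sum-product on monotonic chains. The latter paper closes by asking whether convergent schedules exist for a larger class of algorithms.

For ordinary BP, the known guarantees restrict the model. They require a single cycle [23], weak interactions [5, 9, 16], or special structure such as ferromagnetic couplings [11]. In the other direction, Heskes [7] gave an example in which a minimum of the Bethe free energy is unstable even under damping. Such examples concern a prescribed iteration. They leave open the possibility that every model has some good schedule, perhaps an adaptive one that is hard to guess.

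Here we rule out this possibility and find the exact boundary: two cycles in one component are enough to defeat all schedules at once. The graphs with at most one cycle per component are also those whose Bethe entropy is concave [14, 22]. Thus BP can always be scheduled to converge on a graph precisely when its variational problem is convex.

An oscillating model is not enough for the proof. A scheduler could try to hold different phases of the oscillation in different messages and then cancel them by damping. We construct a model in which every pending update points forward along the oscillation, and we show that no update destroys this property. Two further constructions show that failure under all schedules can be robust to perturbations, and that it is computationally hard to detect.

## 2 Schedules and convergence

Let $G$ be a finite factor graph with variables $i$ and factors $\alpha$. A *model* on $G$ consists of finite state spaces and strictly positive potentials, with
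$$p(x)\propto\prod_i\Psi_i(x_i)\prod_\alpha\Psi_\alpha(x_\alpha).$$
Each edge $e=(\alpha,i)$ carries a message $m_e$, which is a positive probability vector over $x_i$. Its *target* is
$$F_{\alpha i}(m)(x_i)\propto\sum_{x_{\alpha\setminus i}}\Psi_\alpha(x_\alpha)\prod_{j\in\alpha\setminus i}\Big(\Psi_j(x_j)\prod_{\beta\ni j,\ \beta\ne\alpha}m_{\beta j}(x_j)\Big).\tag{1}$$
For pairwise factors this is the usual node-to-node update.

---

**Algorithm 1** BP with an arbitrary schedule

For $t=0,1,2,\dots$:

1. Choose a weight $s=s_e(t)\in[0,1]$ for every edge $e$.
2. Using the current messages, replace each $m_e$ by either
$$(1-s)\,m_e+s\,F_e(m)\qquad\text{or}\qquad m_e^{1-s}F_e(m)^s\ \ \text{(normalized)}.$$

---

A *schedule* is any sequence of these choices. Weight $0$ skips a message and weight $1$ updates it without damping, so sequential and parallel updates are both included. Since we quantify over all sequences, our results cover adaptive and randomized rules. A schedule is *fair* if $\sum_t s_e(t)=\infty$ for every $e$.

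We use the distance and the residual
$$\operatorname{dist}(p,q)=\max_x\log\frac{p(x)}{q(x)}-\min_x\log\frac{p(x)}{q(x)},\qquad \operatorname{res}(m)=\max_e\operatorname{dist}(m_e,F_e(m)).$$
Every run stays in a compact set of positive messages. If a fair run converges, its limit is a fixed point. Otherwise some log-ratio in some $m_e$ would eventually move in one direction by at least a constant times $s_e(t)$ at every step. A positive lower bound on the residual therefore excludes convergence to a fixed point, and for fair schedules it excludes convergence altogether.

### 2.1 Main results

**Theorem 1** *For a factor graph $G$, the following are equivalent.*

1. *Every component of $G$ has at most one cycle.*
2. *Every model on $G$ has a schedule under which BP converges from uniform messages to a fixed point.*

*If they fail, there are a model on $G$ with at most $17^4$ states per variable and a constant $c>0$ such that, from uniform messages, $\operatorname{res}(m(t))\ge c$ for every schedule and every $t$.*

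The potentials in this theorem satisfy exact normalization identities. The next result needs no exact tuning. Call a schedule *$(L,\eta)$-regular* if time can be divided into sweeps in which every message is updated between $1$ and $L$ times, always with weight in $[\eta,1-\eta]$. The order and the weights may still be adaptive. Let $K_{3,3}$ denote the factor graph with three variables and three factors, each containing all the variables.

**Theorem 2** *On $K_{3,3}$ there are a nonempty open set of models and constants $c,\epsilon_0>0$ with the following property. For every schedule and every initialization within distance $\epsilon_0$ of uniform, $\operatorname{res}(m(t))\ge c$ for all $t$. This remains true if each target is computed with an arbitrary error of distance at most $\epsilon_0$.*

*For any given $L$ and $\eta>0$, the same holds for $(L,\eta)$-regular schedules on every graph with two cycles in one component. At most $23$ states per variable are needed.*

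**Theorem 3** *There is a finite set of positive rational potential tables such that, for binary models of bounded degree built from them, it is PSPACE-hard to distinguish between the following cases.*

1. *Every fair schedule converges from uniform messages.*
2. *From uniform messages, every schedule has $\operatorname{res}(m(t))\ge 1/25$ for all $t$.*

### 2.2 Reparameterization and damping

The first lemma lets us choose the initial messages freely.

**Lemma 1** *Any positive initial messages can be made uniform by a reparameterization. It maps runs to runs and preserves distances. It changes each ratio $s/(1-s)$ by a factor that is bounded above and below in terms of the initial messages.*

**Proof:** Let the initial messages be $a_e$. Replace $\Psi_\alpha$ by $\Psi_\alpha/\prod_i a_{\alpha i}$, replace $\Psi_i$ by $\Psi_i\prod_\alpha a_{\alpha i}$, and replace $m_e$ by $m_e/a_e$. By Eq. 1 the new target is proportional to $F_e(m)/a_e$. Geometric damping keeps its weight. For arithmetic damping, $s/(1-s)$ changes by the ratio of two normalizing constants, which is at most $\max a_e/\min a_e$ in either direction. □

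**Lemma 2** *In any smooth coordinates on positive probability vectors, a step of weight $s$ from $p$ toward a nearby target $p+r$ gives*
$$p+sr+w,\qquad |w|\le C\,s(1-s)|r|^2,\tag{2}$$
*where $C$ is uniform on compact sets.*

**Proof:** Both damping rules are smooth in $(p,r,s)$. At $r=0$ they return $p$ and have derivative $sI$ in $r$, in any coordinates. Hence $\partial_s^2w=O(|r|^2)$. Since $w$ vanishes at $s=0$ and $s=1$, the bound follows. □

### 2.3 Cores

A *core* is a connected subgraph $H\subseteq G$ whose degrees lie in $\{2,3,4\}$ and are not all $2$. A component with two cycles contains a core. Indeed, it contains three internally disjoint paths with common ends, two cycles sharing one vertex, or two disjoint cycles joined by a path.

Write $n$ for the number of edges of $H$. The *inputs* of an edge $e=(\alpha,i)$ of $H$ are
$$N(e)=\{(\beta,j)\in H:\ (\alpha,j)\in H,\ j\ne i,\ \beta\ne\alpha\}.$$
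We have $1\le|N(e)|\le9$, and some edge has at least two inputs.

Passing from an edge to an input takes two steps of the non-backtracking walk on $H$. This walk is irreducible on every connected graph of minimum degree at least two that is not a cycle [13]. Hence every edge of $H$ can be reached from every other by repeatedly passing to inputs.

## 3 Two cycles defeat every schedule

The implication $1\Rightarrow2$ in Theorem 1 is due to Weiss [23]. Under undamped parallel updates, the messages directed toward a cycle settle in finite time. Those on the cycle then perform power iteration with a positive matrix, and the remaining messages follow.

For the converse, fix a core $H$.

### 3.1 Running stochastic gates with BP

A *gate* for $e\in H$ is a strictly positive conditional distribution $Q_e(l_e\mid l_{N(e)})$ on a finite alphabet. The next lemma uses Pearl's observation that an unobserved child sends no information to its parents [20].

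**Lemma 3** *Given gates $Q_e$, there is a model on $G$ with the following property. Suppose that $m_e\propto p_e(l_e)$ for $e\in H$ and that all other messages are uniform. Then the targets have the same form, with $p_e$ replaced by*
$$F_e(p)(l_e)=\sum_{l_{N(e)}}Q_e(l_e\mid l_{N(e)})\prod_{f\in N(e)}p_f(l_f).\tag{3}$$

**Proof:** For a variable $i$ in $H$, let $x_i=(l_{\alpha i})_{(\alpha,i)\in H}$. Make the other variables binary. Set $\Psi_i=1$ and $\Psi_\alpha=\prod_{(\alpha,j)\in H}Q_{\alpha j}$, where an empty product is $1$.

Let $(\alpha,i)\in H$. For $j\ne i$, the label $l_{\alpha j}$ occurs in Eq. 1 only as the output of $Q_{\alpha j}$. Summing over it removes that gate. The remaining gate $Q_{\alpha i}$ involves $x_i$ only through $l_{\alpha i}$, which gives Eq. 3. If $(\alpha,i)\notin H$, then $\Psi_\alpha$ does not depend on $x_i$ and the target is uniform. □

Both damping rules preserve this form and act directly on the $p_e$.

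### 3.2 A gate with a circle of fixed points

We discretize the midpoint rule of Bertin, Droz and Grégoire [1]. The alphabet consists of the 17 angles $2\pi l/17$. Let
$$K(\psi)=\sum_{|k|\le8}(1-|k|/9)e^{ik\psi}\ge0$$
be the Fejér kernel. The *midpoint gate* has two inputs and parameters $\lambda\in(0,1)$ and $\omega$.

1. Add independent noise of density $K/2\pi$ to each input angle. Let $\psi$ be the midpoint of the shorter arc between the results.
2. Output $l$ with probability $\big(1-\lambda+\lambda K(2\pi l/17-\psi-\omega)\big)/17$.

A distribution $p$ is determined by the coordinates
$$a_k=(1-k/9)\sum_l p(l)e^{2\pi ikl/17},\qquad 1\le k\le8.$$
Put $a_0=1$, $a_{-k}=\overline{a_k}$, and $a_k=0$ for $|k|>8$. These are the Fourier coefficients of the noisy input angle. Write the two noisy angles as $\psi\pm t/2$ and integrate over $t\in(-\pi,\pi)$. Independent inputs $a,a'$ then give the output $R_\omega B(a,a')$, where $(R_\omega a)_k=e^{ik\omega}a_k$ and
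$$B(a,a')_k=g_k\sum_{j+j'=k}\Gamma\Big(\frac{j-j'}2\Big)a_ja'_{j'},\qquad g_k=\lambda\Big(1-\frac k9\Big)^2,\quad \Gamma(u)=\frac{\sin\pi u}{\pi u}.\tag{4}$$
The map $B$ is symmetric and commutes with rotations.

The following bifurcation is essentially Theorem 10 of Carlen *et al.* [2]. We include a proof that also treats perturbations that are not even.

**Lemma 4** *For some $\lambda<1$ there is a strictly positive distribution $a^*$ with $a^*_1\neq0$ and $B(a^*,a^*)=a^*$. The Jacobian $J$ of $a\mapsto B(a,a)$ at $a^*$ has a simple eigenvalue $1$, in the direction of rotation. Its other eigenvalues have modulus less than $1$.*

**Proof:** At $a=0$ the Jacobian is diagonal, with entries $2g_k\Gamma(k/2)$. For $k\ge2$ their modulus is at most $4/(3\pi)<1/2$. The first entry is $\mu=4g_1/\pi$, which equals $1$ at $\lambda_0=81\pi/256<1$.

Restrict to real $a$ and put $a_1=t$. The implicit function theorem solves the fixed point equations with $k\ge2$, giving $a_k=O(t^2)$. Since $\Gamma$ vanishes at nonzero integers, $a_2=g_2t^2$. The remaining equation is
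$$t=f(t),\qquad f(t)=\mu t\,(1-g_2t^2/3)+O(t^4).$$
For small $t>0$, the equation $f(t)/t=1$ determines a value of $\lambda$ near $\lambda_0$. At this solution $a^*$ is nearly uniform, and
$$f'(t)=1-\tfrac23\mu g_2t^2+O(t^3)<1.$$

The matrix $J$ commutes with conjugation, so it splits into a real and an imaginary block. By continuity, each block has one real eigenvalue near $1$, and all its other eigenvalues have modulus below $1/2$. In the imaginary block, rotation symmetry gives the eigenvector $(ika^*_k)_k$ with eigenvalue $1$. In the real block, the Schur complement formula shows that $\det(I-J)$ has the sign of $1-f'(t)$. This is positive, so the eigenvalue near $1$ is less than $1$. □

Let $\mathcal Y$ be the $J$-invariant complement of the direction of rotation. Choose a norm on $\mathcal Y$ with $\|J|_{\mathcal Y}\|\le\kappa<1$. Near the circle of fixed points we use the coordinates
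$$(\theta,y)\longmapsto R_\theta(a^*+y),\qquad y\in\mathcal Y.$$
We call $\theta$ the *phase*, and we lift it to the real line.

### 3.3 Every update moves forward

Fix a small $\delta>0$ and set $\omega=\delta^{3/2}$. We assign gates as follows.

- An edge with at least two inputs is *branching*. It picks a pair of distinct inputs uniformly at random and applies the midpoint gate.
- An edge with one input is a *relay*. It copies its input with probability $1-\delta^2$ and otherwise outputs a uniform label.

Put $P_{ef}=1/|N(e)|$ for $f\in N(e)$ and $P_{ef}=0$ otherwise. This matrix is stochastic and irreducible. Let $\pi$ be its stationary distribution. Set $(b_e,A_e)=(1,J|_{\mathcal Y})$ for branching edges and $(b_e,A_e)=(0,I)$ for relays. Then $\bar b=\sum_e\pi_eb_e>0$.

Each partial derivative of $B$ at $(a^*,a^*)$ is $J/2$, and $R_\omega$ adds exactly $\omega$ to the phase. So when all inputs are within $O(\delta)$ of one point of the circle,
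$$F_e=\Big(\sum_fP_{ef}\theta_f+\omega b_e,\ \ A_e\sum_fP_{ef}y_f\Big)+O(\delta^2),\tag{5}$$
$$D_fF_e=P_{ef}\operatorname{diag}(1,A_e)+O(\delta).\tag{6}$$

Following inputs from an edge $e$, we reach a branching edge after $h(e)<n$ steps, where $h(e)=0$ if $e$ is branching. Choose $\tau>0$ with $\kappa(1+\tau)^n<1$ and set $c_e=(1+\tau)^{h(e)}$. Then
$$\sigma=\min_{e,\ f\in N(e)}\big(c_e-\|A_e\|c_f\big)>0.$$

Write the pending update in coordinates as $r_e=F_e-(\theta_e,y_e)=(u_e,v_e)$, and define
$$\ell_e(u,v)=c_eu-\|v\|.$$
This function is positively homogeneous and superadditive. If $\ell_e(u,v)\ge0$, then $u\ge0$ and $|(u,v)|=O(u)$.

**Lemma 5 The forward-motion lemma:** *There is a constant $M$ such that, for all small $\delta$, every step of Algorithm 1 preserves the conjunction of the following conditions:*

- *(a) $|\theta_e-\theta_f|\le\delta$ for all $e,f$;*
- *(b) $\|y_e\|\le c_e\delta$ for all $e$;*
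- *(c) $\ell_e(r_e)\ge Mu_e^2$ for all $e$.*

**Proof:** By (a), (b) and Eq. 5, we have $|r_e|=O(\delta)$. After the step, all messages are therefore still within $O(\delta)$ of one point of the circle, and Eqs. 5–6 still apply.

*Condition (b).* By Eqs. 2 and 5, the new value of $\|y_e\|$ is at most
$$(1-s)c_e\delta+s\big((c_e-\sigma)\delta+O(\delta^2)\big)\le c_e\delta.$$

*Condition (c).* A step of weight $s$ splits $r_e$ into an increment and a remainder,
$$\Delta_e=sr_e+w,\qquad r'_e=(1-s)r_e-w.$$
Since $|r_e|=O(u_e)$, Lemma 2 gives a constant $C$, independent of $M$ and $\delta$, such that adding $\pm w$ changes the phase and $\ell_e$ by at most $Cs(1-s)u_e^2$. Take $M=2C$. Then
$$\ell_e(\Delta_e)\ge s(M-C)u_e^2\ge0.\tag{7}$$
The phase $u'_e$ of the remainder satisfies $0\le u'_e\le(1-s)u_e(1+Csu_e)$. For small $\delta$ we have $6Cu_e\le1$, and so $(1-s)(1+Csu_e)^2\le1-s/2$. Hence
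$$\ell_e(r'_e)\ge M(1-s)(1-s/2)u_e^2\ge M(u'_e)^2.\tag{8}$$

The target also moves, because its inputs move. By Eq. 6 its change is
$$\Delta F_e=\sum_{f\in N(e)}\big(P_{ef}\operatorname{diag}(1,A_e)+O(\delta)\big)\Delta_f.$$
Let $U$ be the phase component of $\sum_fP_{ef}\Delta_f$. By Eq. 7, $U\ge0$ and $|\Delta_f|=O(U)$ for $f\in N(e)$. It follows that the phase of $\Delta F_e$ lies in $[0,2U]$, and that
$$\ell_e(\Delta F_e)\ge(\sigma-O(\delta))U\ge\sigma U/2.$$
The new pending update is $r'_e+\Delta F_e$. Since $u'_e+U=O(\delta)$, Eq. 8 gives
$$\ell_e(r'_e+\Delta F_e)\ge M(u'_e)^2+\sigma U/2\ge M(u'_e+2U)^2.$$
This proves (c) in the new state.

*Condition (a).* In the new state, (c) gives $u_e\ge0$. By Eq. 5, $\theta_e\le\sum_fP_{ef}\theta_f+2\omega$. The lags $D_e=\max_f\theta_f-\theta_e\ge0$ therefore satisfy
$$D_f\le9(D_e+2\omega)\qquad\text{for }f\in N(e).$$
Some lag is zero, and every edge can be reached from that one in fewer than $n$ steps. All lags are thus $O(\omega)$, which is less than $\delta$ for small $\delta$. □

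**Proof of Theorem 1:** Solve $(I-P)\chi=b-\bar b\mathbf 1$, and start from $\theta_e=\omega\chi_e$ and $y_e=0$. By Eq. 5, $r_e=(\omega\bar b,0)+O(\delta^2)$. Conditions (a)–(c) hold for small $\delta$, and by Lemma 5 they hold forever under every schedule.

Averaging Eq. 5 against $\pi$ gives, at every time,
$$\sum_e\pi_eu_e=\omega\bar b+O(\delta^2)\ge\omega\bar b/2.$$
Some message therefore always differs from its target by a fixed amount. The coordinates are Lipschitz near the circle, so the residual is bounded below.

Lemma 3 realizes the gates as a model on $G$ with at most $17^4$ states per variable. Lemma 1 makes the initial messages uniform. □

By Eq. 7 the phases never decrease, and bounded phases would force the messages to converge. Under a fair schedule the phases therefore tend to infinity. The belief at a variable $i$ of the core is $\prod_\alpha p_{\alpha i}$, so the beliefs also oscillate forever.

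## 4 An open set of models

To prove Theorem 2 we use a different mechanism. We first build a model with a surface of fixed points. A small perturbation then makes all messages drift together along a gradient flow on this surface. The metric is indefinite, so the flow ascends in one coordinate and descends in the other. Such flows can cycle, as is well known in min-max optimization [8].

### 4.1 The flow

For vectors $\phi=(X,Y,Z)$ define
$$\langle\phi,\phi'\rangle=\tfrac12(XY'+YX')+ZZ'.$$
We parameterize the positive vectors with $\langle\phi,\phi\rangle=1$ by $\xi=(z,v)\in(0,1)\times\mathbb R$:
$$\phi(\xi)=(\bar ze^{v},\ \bar ze^{-v},\ z),\qquad\bar z=\sqrt{1-z^2}.$$
The induced metric is $dz^2/\bar z^2-\bar z^2dv^2$. Let
$$V=2Z-13Z^2+12Z^3+4XZ^2+4XY^2.$$
Its gradient on the surface is $g=(\bar z^2V_z,\ -V_v/\bar z^2)$.

**Lemma 6** *There are smooth functions $h_1,\dots,h_5$ such that $\mathcal A=\{h_1\le0,\dots,h_5\le0\}$ is compact, has nonempty interior, and contains no zero of $g$. Moreover, $dh_j(g)<0$ on $\mathcal A\cap\{h_j=0\}$.*

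**Proof:** Differentiation gives
$$V_v=4X(z^2-Y^2),\qquad V_z=2-26z+36z^2-4z\Big(\frac{3z^2-2}Y+3Y\Big).$$
The flow moves $v$ toward $v^*(z)=\log(\bar z/z)$, where $Y=z$. On that curve $V_z=2(2z-1)(3z-5)$, so the only zero of $g$ has $z=1/2$. There $V_{zz}=22/3$, $V_{zv}=8$ and $V_{vv}=3$, and
$$Dg=\begin{pmatrix}11/2&6\\-32/3&-4\end{pmatrix}.$$
The trace is $3/2$ and the determinant is $42$. The zero is therefore a repeller, and $g$ points strictly out of a small ellipse around it.

We now choose a rectangle $[z_0,z_1]\times[v_0,v_1]$ around the zero. For $3z^2>2$,
$$V_z\le2-26z+36z^2-8z\sqrt{3(3z^2-2)}.$$
The right side tends to $12-8\sqrt3<0$ as $z\to1$. So we can choose $z_1$ near $1$ with $V_z(z_1,v)<0$ for all $v$. Next choose $v_0<v^*(z_1)$.

For $v\ge v_0$ and $3z^2<2$ we have $V_z\ge2-26z-12ze^{-v_0}$, which is positive at some small $z_0>0$. Finally choose $v_1>v^*(z_0)$. Since $v^*$ is decreasing, $g$ points strictly inward across all four sides. Let $\mathcal A$ be the rectangle with the open ellipse removed. □

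### 4.2 The model

Fix a core $H$, taking $H=G$ in the case of $K_{3,3}$. To each vertex of $H$ of degree $d$, whether variable or factor, attach a polynomial in one vector $\phi_f$ per incident edge:
$$T=t_d+\sum_{f<f'}\langle\phi_f,\phi_{f'}\rangle,\qquad t_2=2,\quad t_3=t_4=3.$$
These are vertex weights of a loop model of $O(n)$ type [4], with an indefinite form. At one vertex of degree $d_*\ge3$, add $\epsilon W$ on three of its edges, where $0<\epsilon<1/13$ and
$$W=2Z_1-13Z_1Z_2+12Z_1Z_2Z_3+4X_1Z_2Z_3+4X_1Y_2Y_3.$$
All coefficients remain nonnegative, and $W(\phi,\phi,\phi)=V(\phi)$.

Each monomial assigns a symbol in $\{1,X,Y,Z\}$ to each incident edge. The states of a variable are the monomials of its polynomial, and $\Psi_i$ is the coefficient. There are at most $1+6\cdot3+4=23$ states.

Define a matrix on symbols by $E_{11}=1$, $E_{XY}=E_{YX}=4$ and $E_{ZZ}=2$, with all other entries zero. For a factor $\alpha$, set
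$$\Psi_\alpha(x_\alpha)=\sum_{\text{monomials }\nu\text{ of }T_\alpha}\operatorname{coef}(\nu)\prod_{e=(\alpha,i)\in H}E_{\nu(e),\,x_i(e)}.$$
Variables outside $H$ are binary, and potentials outside $H$ are constant. Some entries of $\Psi_\alpha$ are zero for now. We make them positive in Sec. 4.4.

Call $m_e$ *simple* if it depends only on the symbol $x_i(e)$. We then write it as $(1,\phi_e)$ up to scale. For $e\notin H$, simple means uniform. All targets are simple and positive. On simple messages, Eq. 1 applies the map
$$\phi_e^{\rm out}=\frac{2\nabla_eT}{T|_{\phi_e=0}},\qquad\nabla=(2\partial_Y,\,2\partial_X,\,\partial_Z),\tag{9}$$
first at the variables and then at the factor. Here $\nabla$ is the gradient for $\langle\cdot,\cdot\rangle$. At $\epsilon=0$, Eq. 9 reads
$$\phi^{\rm out}_e=\frac{2\sum_{f\ne e}\phi_f}{t_d+\sum_{f<f';\ f,f'\ne e}\langle\phi_f,\phi_{f'}\rangle}.$$

Write each positive vector as $e^\rho\phi(\xi)$, and expand Eq. 9 around $\epsilon=0$ with all inputs equal to $\phi(\xi)$.

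- The denominator is $2(d-1)$, and the output is $\phi(\xi)$.
- Tangential perturbations leave the denominator unchanged to first order, so they are averaged.
- Perturbations of $\rho$ are averaged and multiplied by $(4-d)/2\in\{1,\frac12,0\}$.
- At the special vertex, the derivative in $\epsilon$ is $\nabla_eW/(d_*-1)$ plus a multiple of $\phi(\xi)$. The tangential parts of these derivatives sum to $g(\xi)/(d_*-1)$.

In this section, let $P$ be the transition matrix for two steps of the non-backtracking walk. It is irreducible and doubly stochastic, with nonzero entries at least $1/9$. If all $\xi_e-\xi_f$ and all $\rho_e$ are $O(\epsilon)$, composing the two vertex maps gives
$$\xi(F_e)=\sum_fP_{ef}\xi_f+\epsilon g_e(\xi_e)+O(\epsilon^2),\tag{10}$$
$$\rho(F_e)=\sum_fP'_{ef}\rho_f+\epsilon g'_e(\xi_e)+O(\epsilon^2),\tag{11}$$
for smooth functions $g_e$ and $g'_e$. Here $0\le P'\le P$ and $P'\ne P$, so $P'$ has spectral radius less than $1$. Each step of the walk is doubly stochastic, so
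$$\bar g:=\frac1n\sum_eg_e=\frac g{n(d_*-1)}.\tag{12}$$

### 4.3 The messages stay together

Fix the weights $s_e(t)$ used in a run. A *backward walk* goes through the steps in reverse time. At step $t$, a walker on $e$ stays with probability $1-s_e(t)$ and otherwise jumps according to $P$. Meeting times of scheduled walks were studied in [3]. We need the following elementary bound.

**Lemma 7** *For the schedules in Theorem 2, the expected number of jumps that two independent backward walks make before they meet or reach time $0$ is at most a constant $\Lambda$. The constant does not depend on the schedule, the starting edges or the common starting time.*

**Proof:** On $K_{3,3}$, identify the edges with $\mathbb Z_3^2$. A jump adds a uniform element of $\{\pm1\}^2$. If both walkers jump in a step, they meet with probability at least $1/16$. If only one jumps and they differ in both coordinates, they meet with probability $1/4$. If only one jumps and they differ in one coordinate, they come to differ in both with probability $1/2$. So they meet with probability at least $1/32$ within any two steps that contain jumps.

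For a regular schedule, consider $n$ consecutive sweeps. One walker stays in place throughout with probability at least $\eta^{Ln}$. The other follows a prescribed path to it, making at most one jump per sweep, with probability at least $(\eta^{L+1}/9)^n$. Each walker makes at most $Ln$ jumps per sweep.

In both cases the number of jumps has a uniform geometric tail. □

### 4.4 Proof of Theorem 2

The *defect* of a message is the largest log-ratio between two states with the same symbol, or between any two states if $e\notin H$. For a message that is not simple, we define $\phi_e$ using one fixed state for each symbol.

We run the model of Sec. 4.2 with target errors of distance at most $\epsilon^2$. We start within distance $\epsilon^2$ of the simple messages $\phi_e=\phi(\xi^0)$, where $\xi^0$ is an interior point of $\mathcal A$. Both damping rules keep each ratio of entries between its old value and its target value, so all defects remain at most $\epsilon^2$. Defects and target errors therefore contribute only $O(\epsilon^2)$ to Eqs. 10–11. By Lemma 2, a step of weight $s$ is linear in our coordinates up to $O(s\epsilon^2)$.

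Let $C_0>0$ bound $|g_e|$ and $|g'_e|$ on a compact neighborhood of $\mathcal A$, and put $c'=(I-P')^{-1}\mathbf 1$. Choose smooth functions $\chi_e(\xi)$ that solve $(I-P)\chi=(g_e-\bar g)_e$, and define
$$\tilde\xi_e=\xi_e-\epsilon\chi_e(\xi_e).$$
We show by induction on time that, for small $\epsilon$,
$$|\rho_e|\le2C_0c'_e\epsilon,\qquad|\xi_e-\xi_f|\le(2C_0\Lambda+1)\epsilon,\qquad\tilde\xi_e\in\mathcal A.\tag{13}$$
These conditions hold initially. As long as they hold, Eqs. 10–11 apply with uniform constants.

The first condition is preserved because $P'c'=c'-\mathbf 1$. By Eq. 11, every target satisfies it with a margin of $C_0\epsilon-O(\epsilon^2)$.

For the second, each step so far has had the form
$$\xi_e\leftarrow(1-s)\xi_e+s\Big(\sum_fP_{ef}\xi_f+\mathrm{err}_e\Big),\qquad|\mathrm{err}_e|\le2C_0\epsilon.$$
Thus $\xi_e$ is the expected value, over a backward walk from $e$, of the initial value at its endpoint plus the errors at its jumps. Couple two walks so that they move together once they meet. Lemma 7 gives $|\xi_e-\xi_f|\le2C_0\Lambda\epsilon+O(\epsilon^2)$.

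For the third, the choice of $\chi$ gives every edge the same drift:
$$\tilde\xi_e\leftarrow(1-s)\tilde\xi_e+s\Big(\sum_fP_{ef}\tilde\xi_f+\epsilon\bar g(\tilde\xi_e)+O(\epsilon^2)\Big).$$
By Taylor's theorem, the new value of $h_j(\tilde\xi_e)$ is
$$(1-s)h_j(\tilde\xi_e)+s\Big(\sum_fP_{ef}h_j(\tilde\xi_f)+\epsilon\,dh_j(\bar g)(\tilde\xi_e)+O(\epsilon^2)\Big).$$
By Lemma 6, Eq. 12 and compactness, there is $\gamma>0$ with $dh_j(\bar g)\le-\gamma$ on $\mathcal A\cap\{h_j\ge-\gamma\}$. If $h_j(\tilde\xi_e)\ge-\gamma$, the new value is therefore at most zero. Otherwise it changes by $O(\epsilon)$ and stays negative. This proves Eq. 13.

Averaging Eq. 10 gives
$$\frac1n\sum_e\big(\xi(F_e)-\xi_e\big)=\epsilon\bar g(\tilde\xi_f)+O(\epsilon^2)$$
for any edge $f$. Since $\bar g$ has no zero on $\mathcal A$, the residual is at least a constant times $\epsilon$.

Now fix $\epsilon$. The messages above lie in a compact set on which all targets are positive. All potentials sufficiently close to ours give targets within $\epsilon^2/2$ of ours on that set. The strictly positive ones form a nonempty open set, and their runs are covered by the argument with $\epsilon_0=\epsilon^2/2$.

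Finally, Lemma 1 moves the initial messages to uniform. For regular schedules it changes $\eta$ in a way that depends only on $\xi^0$, so this change can be made before $\epsilon$ is chosen. □

## 5 Binary models and hardness

To prove Theorem 3, we make BP carry out a computation that the scheduler can delay but cannot alter. We combine speed-independent circuits [17] with von Neumann's representation of a bit by a bundle of noisy wires [19]. Related hardness results are known for best-response dynamics [6].

### 5.1 Sequential networks

A Boolean network assigns a function $f_k(b)$ to each bit $k$. The bit is *excited* in state $b$ if $f_k(b)\ne b_k$. Call the network *sequential* from $b^0$ if it has a trajectory $b^0,b^1,\dots$ of the following form. In $b^r$, either no bit is excited and the network *halts*, or exactly one bit $k_r$ is excited. Flipping $k_r$ gives $b^{r+1}$, in which $k_r$ is not excited.

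**Lemma 8** *Halting is PSPACE-hard for sequential networks of bounded fan-in and fan-out.*

**Proof:** Fix a deterministic linear-space machine with a binary tape whose halting problem is PSPACE-complete. Such a machine is obtained by looping instead of rejecting. Its pairs of state and head position give a directed control graph of bounded degree. By splitting instructions, we may assume that each location either writes a constant in its cell, tests its cell to select a successor, or halts. Insert idle locations to remove directed cycles of length at most two.

Use one bit per cell and one flag per location. A location is *alone* if its flag is on and all neighboring flags are off. Bits keep their values except under these rules:

- A cell takes the value written to it by a location that is alone.
- A flag that is off turns on if a predecessor is alone, has no write pending, and selects it.
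- A flag that is on turns off if a successor's flag is on.

Conflicting writes do not occur on the trajectory and may be resolved arbitrarily. Start with the input on the tape and only the initial flag on. Each instruction changes its cell if necessary, raises the next flag, and lowers the old flag. Exactly one bit is excited at each stage, and it is not excited after it flips. □

### 5.2 Proof of Theorem 3

Replace each bit by a group of $q$ binary variables, where $q$ is a large even constant. The *parents* of a variable $v$ in group $k$ are the rest of its group and all other groups on which $f_k$ depends. A group is *read* as $c\in\{0,1\}$ if at least 90% of its variables equal $c$. Otherwise it is read as blank.

We define the *vote* of $v$ as follows. Suppose no other parent group is blank and, given their readings, $f_k$ has the same value for both values of bit $k$. Then the vote is that value. In all other cases it is the majority of the other $q-1$ variables in group $k$.

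Let $\eta=1/100$. Introduce a factor on $v$ and its parents, equal to $1-\eta/2$ if $x_v$ agrees with the vote and $\eta/2$ otherwise. As in Lemma 3, the messages from factors to parents remain uniform if they start uniform. Let $p_v$ be the probability of $1$ in the message from this factor to $v$. Its target is
$$F_v(p)=\eta/2+(1-\eta)\Pr[\text{the vote is }1],$$
where each parent $u$ is drawn independently with mean $p_u$. Start with $p_v$ at distance $\eta/2$ from its bit in $b^0$. Both damping rules leave $p_v$ between its old value and its target.

Call a group *sharp at $c$* if $|p_v-c|\le2\eta$ for all its members. Call it *settled at $c$* if
$$\frac1q\sum_v\max\{|p_v-c|,\eta\}\le\frac15.$$
Sharp implies settled. Both properties persist while the group's targets are within $\eta$ of $c$. By Hoeffding's inequality, each of the following holds with probability $1-e^{-\Omega(q)}$, even if one variable is fixed arbitrarily or omitted:

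- A group sharp at $c$ is read as $c$.
- A group settled at $c$ has majority $c$ and is not read as $1-c$.
- A group not settled at $c$ is not read as $c$, since its mean distance from $c$ exceeds $0.19$.

Say that the messages are in *stage $r$* if every group $k\ne k_r$ is settled at $b^r_k$ and group $k_r$ is not settled at its new value. If $b^r$ is a halting state, we require all groups to be settled at their values in $b^r$. The run starts in stage $0$.

In stage $r$, each parent group is read with high probability either as its value in $b^r$ or as blank. For $k\ne k_r$, both clauses of the vote then return $b^r_k$. Since fan-in is bounded, a large constant $q$ puts all these targets within $\eta$ of $b_k^r$, and these groups remain settled. Every step therefore stays in stage $r$ or enters stage $r+1$.

If in addition all groups $k\ne k_r$ are sharp, then the targets of group $k_r$ are within $\eta$ of its new value. This is because $f_{k_r}$ takes that value at both $b^r$ and $b^{r+1}$.

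*Suppose the network does not halt.* Assume that $|F_v-p_v|\le\eta$ for all $v$ at some time in stage $r$. Then all groups $k\ne k_r$ are sharp. Hence group $k_r$ is sharp at its new value, which contradicts the definition of the stage. So at every time some $v$ has $|F_v-p_v|>\eta$. The logit function has derivative at least $4$, so the residual is at least $4\eta=1/25$.

*Suppose the network halts and the schedule is fair.* A message that is a fixed distance from its target moves toward it by at least a constant times its weight. If a non-final stage $r$ lasted forever, the groups $k\ne k_r$ would thus become sharp. Group $k_r$ would then become sharp at its new value, a contradiction. So the run reaches the final stage, and all groups become sharp.

The map $F$ sends the box of sharp messages into itself. On this box $|\partial F_v/\partial p_u|\le e^{-\Omega(q)}$, since the vote is correct with high probability for either value of $x_u$. Each variable has $O(q)$ parents, so for large $q$ the map $F$ is a $1/2$-contraction in the maximum norm. If the current distance to its fixed point is $R$, all later targets are within $R/2$ of that point. By fairness, all messages eventually come within $3R/4$ and stay there. Repeating this argument proves convergence.

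Lemma 1 makes the initial messages uniform and preserves fairness. The resulting models have polynomial size and bounded degree, and they use finitely many rational tables. □

## 6 Discussion

The results of [12, 15] show that a suitable order of updates can turn a heuristic into a convergent algorithm. For ordinary BP, we have shown that this approach works for all potentials only on the graphs where convergence was already known. On every other graph, a general guarantee must change something besides the order and the damping, as double-loop methods [24] and convex free energies do. By Theorem 3, no efficient test recognizes the individual models that scheduling can rescue, unless P = PSPACE.

Some restriction on the initial messages is necessary, since BP could be started at a fixed point. We used the standard uniform initialization, and in Theorem 2 a neighborhood of it.

Several questions remain. Our open sets defeat all schedules on $K_{3,3}$, but on general graphs we proved this only for regular schedules. The pairwise examples use more than two states and the binary examples use larger factors, so Ising models are not covered. Our proofs also rely on averaging and do not transfer directly to max-product.

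Finally, the boundary in Theorem 1 is exactly the boundary of convexity. It is natural to ask whether convexity is also necessary for reweighted algorithms to have schedules that converge for all potentials.
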